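# Prevalence of Chaos in Random Boolean Circuits of Large In-Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a wide, randomly wired Boolean circuit, the fraction of TRUE gates evolves from level to level by a polynomial recursion. Of the 17424 recursions generated by five-input connectives, only six were found to be chaotic. We show that the proportions are reversed when the in-degree $k$ is large and all recursions are given equal weight. For mixtures of connectives at infinite width, all but a fraction $k^{-1/4+o(1)}$ of the recursions have Lyapunov exponent $(\frac14+o(1))\ln k$ from almost every initial condition. For single connectives we prove the corresponding statement in finite circuits, with a cutoff in the exponent at the noise level. It covers widths $k^{110}\le L\le2^k$, depths from $\ln L$ to $2^k$, and input densities in $[\frac14,\frac34]$. In both cases the power $-1/4$ in the exceptional fraction is sharp.

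## 1. Introduction

A randomly wired circuit has many microscopic degrees of freedom but a simple order parameter. If each gate reads randomly chosen gates on the level above, the expected fraction of TRUE outputs is a polynomial $F$ of the previous fraction. The macroscopic behavior of a deep circuit is therefore a problem in one-dimensional dynamics.

In their study of the parallel complexity of these circuits, Machta, DeDeo, Mertens and Moore [1] observed that this dynamics can be chaotic, so that even the statistics of a level become hard to predict. They enumerated the distinct recursions of each in-degree $k$ and computed Lyapunov exponents numerically. Chaos first appeared at $k=5$, in six cases out of 17424.

In this paper we ask what becomes of that proportion as $k$ grows. For mixtures of connectives, with the uniform measure on recursions, it tends to one. The exceptions have measure $k^{-1/4+o(1)}$, and the typical Lyapunov exponent is $(\frac14+o(1))\ln k$. For the finite list of single connectives counted in [1], we obtain the same conclusions over a range of finite widths and depths.

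The mechanism is simple to describe. A typical $F$ confines the density to a window of width about $k^{-1/4}$ around $1/2$. Inside that window it oscillates on the scale $k^{-1/2}$, so it has about $k^{1/4}$ folds and slopes of order $k^{1/4}$. Large typical slopes do not by themselves imply chaos, however. An attracting cycle can hide near a fold, and maps with attracting cycles are dense among real polynomial interval maps of each degree [2]. A proof must control the orbits of all the folds for all time.

Recursions of this kind go back to Moore and Shannon [3] and were used to study random formulas in [4, 5]. Chaotic density maps for particular Boolean rules appear in [6], and the frequency of chaos among polynomial maps was studied numerically in [7]. This macroscopic chaos differs from the "chaotic phase" of Kauffman networks, which concerns the spreading of single-bit errors [8].

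Our method descends from the parameter exclusion of Jakobson [9] and of Benedicks and Carleson [10], from whom we take binding periods and essential returns. We also use Tsujii's transversality sum [11], and a comparison of total with essential return depth like that in [12]. The closest results we know concern circle maps $x\mapsto x+a+\Lambda\Phi(x)$ with fixed $\Phi$ and large $\Lambda$. Their chaotic parameters have positive measure [13], tending to full measure as $\Lambda\to\infty$ [14]. Noisy maps of this type are treated in [15]. In those works the number of critical points and their nondegeneracy are fixed as the slope grows. Here the critical points are as numerous as the slope is large. We therefore cannot discard every map that sends a critical point into a contracting region, and we must allow nearly degenerate folds.

The paper is organized as follows. Section 2 defines the ensembles and states the results. Section 3 describes the local structure of a random recursion and gives the lower bound on the exceptions. Sections 4 and 5 analyze short and long orbits. Section 6 completes the proofs for infinite and finite width, and Section 7 is a discussion.

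## 2. Random Connectives

We use the circuits of [1]. Each level has $L$ gates, and each gate reads $k$ gates chosen uniformly, with replacement, from the previous level. Suppose that the connective returns TRUE on $\alpha_i$ of the inputs with exactly $i$ TRUE bits. Put $\beta_i=\alpha_i/\binom ki$ and

$$F(\tau)=\sum_{i=0}^k\beta_i\binom ki\tau^i(1-\tau)^{k-i}.\tag{1}$$

If $\tau_n$ is the fraction of TRUE gates on level $n$, then $L\tau_{n+1}$ is conditionally binomial with parameters $L$ and $F(\tau_n)$. At infinite width, $\tau_{n+1}=F(\tau_n)$.

Single connectives give $n(k)=\prod_i\left[\binom ki+1\right]$ distinct recursions, which we weight equally. If the gates are drawn independently from a mixture of connectives, $\beta$ can be any point of $[0,1]^{k+1}$, and we use volume on this cube.

**Theorem 1 (mixtures).** *Let $\varepsilon>0$ and let $k$ be sufficiently large. For all $\beta$ outside a set of volume $k^{-1/4+\varepsilon}$, the following holds. For Lebesgue-almost every $\tau_0\in[0,1]$, every limit point of*
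$$\frac1N\sum_{n=1}^N\ln|F'(\tau_n)|,\qquad \tau_{n+1}=F(\tau_n),$$
*lies between $(\frac14-\varepsilon)\ln k$ and $(\frac14+\varepsilon)\ln k$.*

**Theorem 2 (single connectives).** *Let $\varepsilon>0$ and let $k$ be sufficiently large. All but a fraction $k^{-1/4+\varepsilon}$ of the $n(k)$ recursions have the following property. Suppose that $k^{110}\le L\le2^k$ and $\ln L\le N\le2^k$, and that the input has $\tau_0\in[\frac14,\frac34]$. Then, with probability at least $1-1/L$ over the wiring,*
$$\frac1N\sum_{n=1}^N\ln\left(|F'(\tau_n)|+L^{-1/2}\right)$$
*lies between $(\frac14-\varepsilon)\ln k$ and $(\frac14+\varepsilon)\ln k$.*

The cutoff $L^{-1/2}$ is included because $\tau_n$ lies on a lattice, which may contain a zero of $F'$.

**Theorem 3 (exceptions).** *There is a constant $c>0$ such that, for large $k$ and in either ensemble, $F$ has an attracting fixed point with probability at least $ck^{-1/4}(\ln k)^{-3}$. For $\varepsilon<1/4$, the exceptional sets in Theorems 1 and 2 are at least this large.*

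## 3. Local Structure of the Recursion

The $\beta_i$ will be independent and uniform on $[0,1]$. Single connectives are obtained from them by rounding in Section 3.3.

Fix $0<\varepsilon\le1/100$. It suffices to prove Theorems 1 and 2 with a constant multiple of $\varepsilon$ in place of $\varepsilon$. Constants $c,C>0$ may depend on $\varepsilon$ but not on $k$, which is always large. A quantity is *negligible* if it is smaller than every power of $1/k$. Put

$$\ell=\ln k,\quad A=k^{1/4},\quad B=A\ell,\quad I=[-4B,4B],\quad J=[-2B,2B],\quad M=\lceil8/\varepsilon\rceil,$$

and write $\lg$ for the logarithm to base $A$.

### 3.1 Rescaling

In the coordinate $x=\sqrt k(\tau-\frac12)$, the recursion becomes

$$f(x)=\sum_i(\beta_i-\tfrac12)\varphi_i(x),\qquad \varphi_i(x)=\sqrt k\binom ki\tau^i(1-\tau)^{k-i},\tag{2}$$

and $f'(x)=F'(\tau)$. The function $\varphi_i$ is a bump centered at $t_i=(i-k/2)/\sqrt k$, and the centers have spacing $A^{-2}$.

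Stirling's formula and Cauchy's estimates give, for each fixed $j$,

$$|\varphi_i^{(j)}(z)|\le Ce^{-c(\operatorname{Re}z-t_i)^2}\qquad(|\operatorname{Re}z|\le\sqrt k/4,\ |\operatorname{Im}z|\le20).\tag{3}$$

By the local limit theorem, $\varphi_i(z)-g(z-t_i)\to0$ with all derivatives, where $g(z)=\sqrt{2/\pi}\,e^{-2z^2}$. The convergence is uniform when $z-t_i$ and the distance from $z$ to $I$ are bounded.

Write $\tilde f(x),\tilde f'(x),\dots$ for the sums restricted to $|t_i-x|\le\ell$. By (3), this truncation has a negligible effect.

**Lemma 1.** *Let $x,x+s\in I$ with $|s|\ge1/A$. Any $d$ components of one of the vectors*
$$\big(f(x),\dots,f^{(M)}(x)\big),\qquad\big(f(x),f'(x+s)\big),\qquad\Big(f(x),f'(x),\frac{f'(x+s)-f'(x)}{\min(|s|,1)}\Big)$$
*have joint density at most $CA^{-d}$. The density is at least $cA^{-d}$ within distance $cA$ of the mean. This remains true if negligible terms are dropped, or if two of the $\beta_i$ are made uniform on $[-1,1]$.*

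*Proof.* The variance of a unit linear combination of the components is at most $CA^2$ by (3). After division by $A^2$, it is a Riemann sum. Along any subsequence on which $s$ and the coefficients converge, it tends to $\frac1{12}$ of the squared $L^2$ norm of a nontrivial combination of derivatives and translates of $g$. When $|s|\to\infty$, the two locations contribute separately. The functions involved are linearly independent, as their Fourier transforms show. Hence the variance is at least $cA^2$.

The vectors are log-concave, being linear images of the uniform measure on a box. A log-concave density on $\mathbb R^d$ with mean zero and identity covariance is bounded above, and bounded below on the ball of radius $1/9$, by positive constants depending only on $d$ [16, Theorem 5.14]. ∎

### 3.2 Geometry of the folds

We will use the following two properties.

**(P1)** $|f(x)|\le B$ for real $|x|\le\sqrt k/4$. Also $|f^{(j)}(z)|\le B$ for $j\le M+1$ and complex $z$ within distance 20 of $I$.

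**(P2)** On $I$, $\max(|f'|,|f''|)\ge A^{-1}$ and $\max_{1\le j\le M}|f^{(j)}|\ge A^{1-\varepsilon/2}$.

Hoeffding's inequality, (3), and a union bound over a grid of polynomial size show that (P1) fails with negligible probability.

For (P2), apply Lemma 1 on grids of spacing $1/(AB)$ and $1/A$, and use (P1) between grid points. The two conditions fail with probability at most $CAB^2\cdot A^{-4}$ and $CAB\cdot A^{-\varepsilon M/2}$, respectively. Thus (P1) and (P2) hold outside probability $C\ell^2/A$.

Let $\rho(x)$ be the smaller of 1 and the distance from $x$ to the nearest complex zero of $f'$. Define the *loss* at $x$ to be
$$\delta(x)=\lg\big(B/|f'(x)|\big).$$

**Lemma 2.** *Assume (P1) and (P2), and let $x\in I$.*

*(a) For $|w|\le A^{1/2}$, the equation $f'=w$ has at most $C\ell$ complex solutions within distance 7 of $x$.*

*(b) Within distance $\rho(x)/\ell^2$ of $x$, $|f'|$ stays within a factor 2 of $|f'(x)|$.*

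*(c) $\lg(1/\rho(x))\le\delta(x)\le\varepsilon+M\lg(1/\rho(x))$.*

*Proof.* By (P2) and Cauchy's estimates, some $z_0$ with $|z_0-x|\le1$ has $|f'(z_0)|\ge2A^{1/2}$. Jensen's formula on the disc of radius 16 about $z_0$ gives (a).

Landau's lemma [17, §3.9] states that if $h$ is holomorphic with $|h/h(z_0)|<e^m$ on this disc, where $m>1$, then
$$\Big|\frac{h'(z)}{h(z)}-\sum_a\frac1{z-a}\Big|\le Cm\qquad(|z-z_0|\le4).$$
The sum is over the zeros $a$ of $h$ within distance 8 of $z_0$. Taking $h=f'$ gives $|f''/f'|\le C\ell/\rho(x)$ within distance $\rho(x)/2$ of $x$, which proves (b).

The first inequality in (c) follows from $|f'|,|f''|\le B$. For the second, (b), (P2) and Cauchy's estimates give $A^{1-\varepsilon/2}\le C|f'(x)|(\ell^2/\rho(x))^M$. ∎

### 3.3 Rounding and attracting fixed points

Put $\hat\alpha_i=\lfloor(\binom ki+1)\beta_i\rfloor$. The resulting recursion $\hat F$ is uniform among the $n(k)$ recursions of single connectives. Since $|\hat\alpha_i-\binom ki\beta_i|\le1$,

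$$|\hat F-F|+|\hat F'-F'|\le Ck^2\max(\tau,1-\tau)^k\qquad(\tfrac14\le\tau\le\tfrac34).\tag{4}$$

In particular, the rescaled maps $\hat f$ and $f$, and their derivatives, differ by at most $2^{-0.9k}$ on $I$.

*Proof of Theorem 3.* Let $c_1$ be a small constant and let $W\subset[-c_1A,c_1A]$ be a unit interval. Let $f_W$ be the sum (2) restricted to centers within $\ell$ of the midpoint of $W$. Consider the set

$$S_W=\Big\{x\in W:\ |f_W(x)-x|\le\frac1{100B},\quad|f_W'(x)|\le\frac18,\quad|f_W''(x)|\ge c_1A\Big\}.$$

By Lemma 1, its expected length is at least $c/(A^2B)$.

Under (P1), we can divide $W$ into $C\ell$ pieces on each of which $f_W''$ varies by at most $c_1A/2$. Each piece meets $S_W$ in length at most $C/A$. It follows that $S_W\ne\emptyset$ with probability at least $c/(A^2\ell^2)$.

There are $cA/\ell$ such intervals spaced $3\ell$ apart, and their events are independent. Hence, with probability at least $c/(A\ell^3)$, property (P1) holds and some $S_W$ contains a point $x$.

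On the interval of radius $1/(8B)$ about $x$, both $f$ and $\hat f$ have slope less than $1/3$ in absolute value. Both map it into the concentric interval of half the radius. This gives an attracting fixed point, and an interval of initial conditions with negative exponent. By Hoeffding's inequality, a circuit as in Theorem 2 that starts in this interval stays there with probability $1-o(1)$, so its exponent is also negative. ∎

## 4. Analysis of Short Orbits

Fix a constant $T\ge210/\varepsilon$, to be chosen in Section 5.3. Let $Z=\{x:|f'(x)|<A^\varepsilon\}$, and consider an orbit $x_j=f^j(x_0)$. We call $x_0$ *regular* in either of two cases:

- None of $x_1,\dots,x_T$ lies in $Z$.
- Exactly one of them, $x_j$, lies in $Z$, and it satisfies $|f'(x_j)|\ge A^{-1}$ and $|x_j-x_0|\ge\ell$.

One visit to $Z$ is allowed because there are about $A$ critical points, and each has a chance of roughly $A^{\varepsilon-1}$ of making such a visit.

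Call $x_0$ *suspect* if an irregular point of $I$ lies within distance $h_0=A^{-2T-10}$ of it.

**Lemma 3.** *Let $x_0\in I$ and $h_0\le u\le4A^\varepsilon$. The probability that (P1) and (P2) hold, $|f'(x_0)|\le u$, and $x_0$ is suspect is at most $uA^{-3+3\varepsilon}$.*

*Proof.* Follow the truncated orbit $z_0=x_0$, $z_{j+1}=\tilde f(z_j)$, exposing coefficients only when they are needed, and stop if it leaves $I$. Under (P1), up to time $T$ it stays within $A^{-9}$ of the true orbit of any point of $I$ within $h_0$ of $x_0$. We may also replace the condition on $f'(x_0)$ by $|\tilde f'(z_0)|\le2u$.

Call time $j$ *fresh* if $z_j$ is farther than $5\ell$ from every earlier point. At a fresh time, Lemma 1 applies to $(\tilde f(z_j),\tilde f'(z_j))$ conditionally on the past. We distinguish two kinds of *incident* at a fresh time $j$:

- A *visit*: $j\ge1$ and $|\tilde f'(z_j)|\le2A^\varepsilon$.
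- A *return*: $j<T$ and time $j+1$ is not fresh.

Their conditional probabilities are at most $CA^{\varepsilon-1}$ and $C\ell/A$. The condition at time zero has probability at most $Cu/A$. By the joint density bound, these estimates multiply even when they concern the same time.

Thus two incidents, together with the condition at time zero, have probability at most $CuA^{-3+2\varepsilon}$. The same bound holds for a single visit with $|\tilde f'(z_j)|\le2/A$.

Exclude these two cases. If there is no return, all times are fresh and $x_0$ is not suspect. We may therefore assume that the only incident is a return at some time $p$. The times that are not fresh then form a single run beginning at $p+1$. The nearby irregular orbit must first enter $Z$ at some time $t$ in this run.

Let $U$ be the set of points of $I$ within $6T\ell$ of $\{z_0,\dots,z_p\}$, and put $\xi_j=f^{j-p}(z_p)$. Then

$$\xi_{p+1},\dots,\xi_t\in U,\qquad|f'(\xi_j)|\ge A^\varepsilon-1\quad(p<j<t),\qquad|f'(\xi_t)|\le A^\varepsilon+1.\tag{5}$$

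Fix $p$ and $t$. Let $\mathcal E$ be the event that (P1), (P2) and (5) hold, times $0,\dots,p$ are fresh, and $|\tilde f'(z_0)|\le2u$.

*Moving the returning point.* Take the two consecutive bumps whose centers enclose $z_p$. Some convex combination $\psi$ of them has $\psi'(z_p)=0$ and $\frac12\le\psi(z_p)\le1$. Let $v$ be the corresponding direction in coefficient space. Moving along $v$ changes neither $z_0,\dots,z_p$ nor $\tilde f'(z_0)$. By translation invariance of area in these two coordinates,

$$\Pr(\mathcal E)\le4\,\mathbb E'\,\big|\{a\in[0,1]:\beta+av\in\mathcal E\}\big|.\tag{6}$$

Under $\mathbb E'$, the two coordinates are uniform on $[-1,1]$.

Suppose the set in (6) contains a point $a_*$, with corresponding map $f_*$. For every $a$ in this set, the points $\xi_j(a)$ with $p<j<t$ lie in $\{x\in U:|f_*'(x)|>A^\varepsilon/2\}$. By Lemma 2(a), that set has at most $\ell^3$ components.

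Suppose $a$ and $a'$ follow the same sequence of components. Their separations $\Delta_j=|\xi_j(a)-\xi_j(a')|$ satisfy
$$\Delta_{p+1}\ge|a-a'|/2,\qquad\Delta_{j+1}\ge(A^\varepsilon/2-C)\Delta_j-C|a-a'|\ge\Delta_j.$$
Consequently the length in (6) is at most

$$2\ell^{3T}\,\big|\{x\in U:|\tilde f'(x)|\le2A^\varepsilon\}\big|,\tag{7}$$

where $\tilde f$ now has coefficients $\beta$. The length is zero unless times $0,\dots,p$ are fresh, $|\tilde f'(z_0)|\le2u$, and $\tilde f(z_p)$ is within distance 2 of $U$.

*Averaging (7).* Write $x=z_m+s$, where $z_m$ is the nearest of $z_0,\dots,z_p$. If $|s|\le2\ell$, expose the coefficients of $\tilde f'(x)$ at time $m$. Otherwise expose them after time $p$. In either case they are disjoint from those used at the other fresh times.

By Lemma 1, the conditions following (7), together with $|\tilde f'(x)|\le2A^\varepsilon$, have probability at most
$$C\,\frac uA\cdot\frac\ell A\cdot\min\Big(1,\frac{A^{\varepsilon-1}}{\min(|s|,1)}\Big).$$
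Integrating over $|s|\le6T\ell$, multiplying by $8\ell^{3T}$, and summing over $m,p,t$ gives $uA^{-3+\varepsilon+o(1)}$. ∎

We obtain two further properties.

**(P3)** For every power of two $u\in[A^{-100},4A^\varepsilon]$, the irregular points of $I$ with $|f'|\le u$ have total length at most $uA^{-\varepsilon}/B$.

**(P4)** Every critical point in $[-3B,3B]$ is regular.

For (P3), integrate Lemma 3 over $I$ and apply Markov's inequality to each of the $O(\ell)$ values of $u$. For (P4), an irregular critical point produces an interval of suspect points of length $2h_0$ on which $|f'|\le Bh_0$, and Markov's inequality applies again. Altogether, (P1)–(P4) hold outside probability $A^{-1+5\varepsilon}$.

## 5. Analysis of Long Orbits

Fix $0<\theta\le\varepsilon/8$, also to be chosen in Section 5.3. From now on, "critical point" refers to a real zero of $f'$ in $[-3B,3B]$. For such a point $c$, put
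$$c_j=f^j(c),\qquad D_j=f'(c_1)\cdots f'(c_j),\qquad D_0=1.$$
We say that $c$ is *good up to time $n$* if

$$|D_j|\ge A^{\varepsilon j-2}\quad\text{and}\quad|f'(c_j)|\ge A^{-1-\theta j}\qquad(1\le j\le n).\tag{8}$$

By (P4), every critical point is good up to time $T$.

We treat exact and perturbed orbits together. Fix a noise level $\sigma\in[0,1)$ and an initial scale $s_0\in(0,1]$. A sequence of noncritical points $x_0,\dots,x_n\in J$ is *admissible* if its largest error $\nu=\max_{j<n}|x_{j+1}-f(x_j)|$ satisfies
$$\nu\le A^{-210}\qquad\text{and}\qquad\nu\le k\sigma+f'(x_j)^2\quad(j<n).$$

The *itinerary* of the sequence is the list of numbers $u_j,\rho_j$ obtained by rounding $|f'(x_j)|$ and $\rho(x_j)$ down to powers of two. Define

$$w_j=\min(s_j,\rho_j),\qquad s_{j+1}=\min\big(1,\max(\sigma,u_jw_j)\big),$$
$$y_j=\lg(1/s_j),\qquad e_j=\lg(s_j/w_j),\qquad E=\sum_{j=0}^ne_j.$$

One can think of $s_j$ as the size of a cloud of orbits around $x_j$. The term $e_j$ is positive when $x_j$ is closer to a zero of $f'$ than the size of the cloud. We will show that a large total loss forces $E$ to be large, and that large $E$ is unlikely.

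### 5.1 Recovery after a fold

**Lemma 4.** *There is a constant $C_0\ge1$, depending only on $\varepsilon$, with the following property. Suppose that (P1)–(P3) hold and all critical points are good up to time $n$. Then every admissible sequence satisfies*
$$\sum_{j=0}^n\delta(x_j)\le\varepsilon(n+1)+C_0(1+y_0+E).$$
*If $n>C_0(1+y_0+E)$, then also $\delta(x_n)\le C_0(1+E)$.*

*Proof.* Cut the time axis just before each $j\ge1$ with $s_j=1$. Within one of the resulting stretches $[a,b]$,

$$y_{j+1}\le y_j+e_j-\lg u_j\qquad(a\le j<b).\tag{9}$$

We claim that

$$(b-a+1)+\sum_{j=a}^b\delta(x_j)\le C\Big(1+y_a+\sum_{j=a}^be_j\Big).\tag{10}$$

Let $\mu(x)$ be the point of $[A^{-1},A^\varepsilon]$ nearest to $|f'(x)|$, and put $\Phi_j=y_j+\lg\mu(x_j)$. We divide the stretch into consecutive blocks. Each block has a weight $\kappa\ge1$ and two properties:

- Its length and total loss are at most $C\kappa$, even if the stretch ends before the block is complete.
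- If it starts at $t$ and the next block starts at $t'\le b$, then $\Phi_{t'}\le\Phi_t+\sum_{t\le j<t'}e_j-\varepsilon\kappa/3$.

The block starting at $t$ depends on $u=|f'(x_t)|$.

*Case 1: $u\ge A^\varepsilon$.* Take a single step and $\kappa=1$. Both properties follow from (9), since $\mu(x_t)$ is maximal.

*Case 2: $A^{-100}\le u<A^\varepsilon$.* By (P3), there is a regular point $z$ within distance $h=4uA^{-\varepsilon}/B$ of $x_t$. Put
$$z_j=f^j(z),\qquad G_j=|(f^j)'(z)|,\qquad R_j=3^jG_jh.$$
Let $p$ be the first index with $BR_p>|f'(z_p)|/2$. Then $p\ge1$. Regularity gives $BG_jh\ge A^{\varepsilon j-202}$ for $1\le j\le T$. Hence $p\le210/\varepsilon$, and $\nu\le G_jh$ for $1\le j\le p$.

By induction, $|x_{t+j}-z_j|\le R_j$ for $j\le p$. Indeed, for $j<p$ the slope between these points lies between $\frac12$ and $\frac32$ times $|f'(z_j)|$ in absolute value, and the remaining factor 2 absorbs $\nu$. In particular, the first $p$ points have bounded total loss.

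At time $p$ we have $A^{-1}\le|f'(z_p)|\le2BR_p$ and $|f'(x_{t+p})|\le3BR_p$. Thus $\mu(x_{t+p})\le3BR_p$. Since $u\le\mu(x_t)$,
$$\prod_{j<p}u_{t+j}\ge4^{-p}G_p=\frac{BR_p\,A^\varepsilon}{4\cdot12^p\,u}\ge A^{\varepsilon/2}\,\frac{\mu(x_{t+p})}{\mu(x_t)}.$$
By (9), we may take $t'=t+p$ and $\kappa=1$.

*Case 3: $u=A^{-\zeta}$ with $\zeta>100$.* By (P2), $|f''(x_t)|\ge A^{-1}$, so there is a critical point $c$ within $2Au$ of $x_t$. Put $\Delta=u^2+\sigma$. If $t<n$, both $|x_{t+1}-c_1|$ and $\nu$ are at most $A^5\Delta$.

Set $R_j=3^j|D_j|A^7\Delta$. Let $q$ be the first index with $R_q\ge A^{-3-\theta q}$, or $n-t$ if that comes first. Since $R_j\ge A^{\varepsilon j+5-2\zeta}$, we have $q\le2\zeta/\varepsilon$.

For $j<q$, (8) gives $BR_j\le|f'(c_{j+1})|/2$. The induction of Case 2 then gives $|x_{t+j+1}-c_{j+1}|\le R_j$. Therefore $|f'(x_{t+j})|$ is within a factor 2 of $|f'(c_j)|$ for $1\le j\le q$. By (8), times $t,\dots,t+q$ have total loss at most $C\zeta$.

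Suppose that $t'=t+q+1\le b$. Then $|D_q|\ge3^{-q}A^{-10-\theta q}/\Delta$. Moreover,
$$s_{t+1}/\Delta\ge w_t/(4Au).$$
If $u^2\ge\sigma$, this follows from $s_{t+1}\ge uw_t/2$. Otherwise it follows from $s_{t+1}\ge\sigma$ and $w_t\le2Au$. Applying (9) from time $t+1$ gives
$$y_{t'}\le y_t+\sum_{t\le j<t'}e_j-\zeta+11+\theta q+(q+1)\lg12.$$
Here $\theta q\le\zeta/4$, the last term is $o(1)\zeta$, and $\lg\mu$ changes by at most 2. We may therefore take $\kappa=\zeta$.

*Summing the blocks.* Telescoping $\Phi$ bounds the total weight of all blocks but the last by the right side of (10). It gives the same bound for $y_t$ at the start of the last block. By Lemma 2(c), that block has weight at most $2+M(y_t+e_t)$. This proves (10).

A stretch with $a>0$ has $y_a=0$, so $e_a=\lg(1/\rho_a)$. If $b=a$, its loss is at most $\varepsilon+Me_a$. If $b>a$, then $u_a\rho_a<1$, and Lemma 2(c) gives $e_a\ge1/(2M+2)$. This absorbs the additive constant in (10).

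Summing over stretches proves the first assertion. Under the hypothesis of the second, (10) shows that $n$ is not in the first stretch. Applying (10) to the last stretch completes the proof. ∎

### 5.2 The probability of an itinerary

**Lemma 5.** *Assume (P1) and (P2), and take $\sigma=0$. Let $\Omega$ be a subset of an interval $\omega$. For $a\in\Omega$, let $\xi_0(a),\dots,\xi_n(a)\in J$ be sequences with a common itinerary, and write $\xi_{j+1}=f(\xi_j)+\eta_j$. Put*
$$\Lambda_j=5^{-j}u_0\cdots u_{j-1}\,\frac{s_0}{2|\omega|}.$$
*Suppose that for all $a,a'\in\Omega$, with $\Delta_j=|\xi_j(a)-\xi_j(a')|$,*
$$\Lambda_0|a-a'|\le\Delta_0\le2s_0,\qquad|\eta_j(a)-\eta_j(a')|\le\frac{u_j}{20}\big(\Delta_j+\Lambda_j|a-a'|\big)\quad(j<n).$$
*Then $|\Omega|\le\ell^{5(n+1)}A^{-E}|\omega|$.*

*Proof.* We partition $\Omega$ successively, so that on each class of generation $j$ the values of $\xi_j$ have diameter at most $w_j/\ell^2$. By Lemma 2(b) and induction, any two members of such a class satisfy
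$$\Delta_j\ge\Lambda_j|a-a'|,\qquad u_j\Delta_j/5\le\Delta_{j+1}\le5u_j\Delta_j.$$
The next image of the class therefore has diameter at most $u_jw_j$.

At most $\ell^4\max(1,u_jw_j)=\ell^4u_jw_j/s_{j+1}$ subclasses are needed. This is clear if $w_{j+1}=s_{j+1}$. Otherwise every image point lies within $2w_{j+1}$ of a complex zero of $f'$, and by Lemma 2(a) there are only $C\ell$ such zeros per unit length. Likewise, generation zero needs at most $\ell^4$ classes.

Each final class has diameter at most $w_n/\Lambda_n$. Hence
$$|\Omega|\le\ell^{4(n+1)}\,\frac{w_n}{\Lambda_n}\prod_{j<n}\frac{u_jw_j}{s_{j+1}}=2\cdot5^n\ell^{4(n+1)}\,|\omega|\prod_{j\le n}\frac{w_j}{s_j},$$
and the last product is $A^{-E}$. ∎

We must also sum over itineraries. Under the hypotheses of Lemma 4, for any $\sigma$ and $t\ge0$, the itineraries of admissible sequences satisfy

$$\sum_{\text{itineraries with }E\ge t}A^{-E}\le\ell^{3(n+1+y_0)}A^{-t/2}.\tag{11}$$

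To see this, write $u_j=2^{\lceil\log_2B\rceil-a_j}$ and $\rho_j=2^{-b_j}$. By Lemma 2(c), the nonnegative integers $a_j,b_j$ are at most $2+\ell\delta(x_j)$. Give the itinerary weight $2^{-\sum_j(a_j+b_j)/\ell}$. These weights sum to at most $(2\ell)^{2(n+1)}$. By Lemma 4, each is at least $C^{-(n+1+y_0+E)}$. Since $C\le\sqrt A$, the sum of $A^{-E/2}$ is at most $\ell^{3(n+1+y_0)}$, which implies (11).

### 5.3 Critical orbits

**Lemma 6.** *For suitable $\theta$ and $T$, outside probability $A^{-1+6\varepsilon}$, properties (P1)–(P4) hold and every critical point is good for all time.*

*Proof.* Put $\gamma=1/(100C_0)$ and $\theta=\min(\gamma,\varepsilon/8)$. Then take $T$ sufficiently large in terms of these constants.

For $n>T$, let $\mathcal B_n$ be the event that (P1)–(P4) hold, all critical points are good up to time $n-1$, and some critical point $c$ violates (8) at time $n$. Put $m=\lceil\gamma n\rceil$. Our choice of $T$ ensures $4/\varepsilon\le m\le2\gamma n$.

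*Choosing a coefficient.* The point $c$ moves smoothly with the coefficients. Since $f'(c)=0$, for $1\le r\le n$ we have
$$\frac{\partial c_r}{\partial\beta_i}=D_{r-1}\sum_{j<r}\frac{\varphi_i(c_j)}{D_j}.$$
Consider time zero and, if it exists and precedes $r$, the single time up to $T$ at which the orbit enters $Z$. Let $j_*$ be the one with smaller $|D_j|$. Choose $t_i$ nearest to $c_{j_*}$, so that $\varphi_i(c_{j_*})\ge1/2$.

The other of these two times contributes negligibly relative to $1/|D_{j_*}|$, by regularity and (3). Every remaining $j\le T$ in the sum has $|D_j|\ge A^\varepsilon|D_{j_*}|$. The terms with $j>T$ sum to $o(1)$ by (8). Since $|D_{j_*}|\le1$,

$$|\partial c_r/\partial\beta_i|\ge|D_{r-1}|/4.\tag{12}$$

Assign to $c$ the index $i$ obtained for $r=m$.

*Freezing the map.* Fix $i$ and all other coefficients. Divide the range of $a=\beta_i$ into intervals $\omega$ with lengths between $\frac12A^{-5m}$ and $A^{-5m}$.

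Suppose $\omega$ meets $\mathcal B_n$. By (P1), (P2) and the implicit function theorem, the critical points for $a\in\omega$ lie on at most $k$ smooth branches over $\omega$, each with $|dc/da|\le CA$. Fix one branch. Let $\Omega$ consist of those $a\in\omega\cap\mathcal B_n$ for which this branch fails at time $n$ and is assigned index $i$.

If $\Omega$ is nonempty, choose $a_*\in\Omega$. Let $f$ denote the map at $a_*$, and $f_a$ the map at $a$. We regard
$$\xi_j(a)=c_{m+j}(a),\qquad0\le j\le n-m,$$
as a perturbed orbit of $f$, with errors $\eta_j(a)=(a-a_*)\varphi_i(\xi_j(a))$.

The chain rule gives $|dc_m/da|\le(3B)^m$ and $|d^2c_m/da^2|\le(3B)^{2m}$ on $\omega$. By (12) and (8), $P=|dc_m/da|(a_*)$ is at least 1. Thus $|dc_m/da|$ is within a factor 2 of $P$ throughout $\omega$. Take $s_0=P|\omega|$, so that $0\le y_0\le6m$.

For $a\in\Omega$ and $j<n-m$, goodness gives $|f_a'(\xi_j)|\ge A^{-1-m}$. On the other hand, $f_a-f$ and its derivative are at most $CA^{-5m}$. Hence the sequence is admissible for $f$ with $\sigma=0$, and the slopes of $f$ and $f_a$ at these points agree within a factor 2.

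Finally,
$$|\eta_j(a)-\eta_j(a')|\le C|a-a'|+C|\omega|\Delta_j,$$
while (12) and (8) give $u_j\Lambda_j\ge C^{-j-1}|D_{m+j}(a)|\ge A$. Lemma 5 therefore applies to each itinerary in $\Omega$.

At the last time, the proof of Lemma 5 uses only an upper bound on $\rho$. So the parameters whose last point is exactly critical for $f$ form a null set, which we discard.

*Failure forces large $E$.* Suppose that $E<\theta n/(2C_0)$. Then $C_0(1+y_0+E)\le n/5$. Lemma 4 shows that the last point has loss less than $\theta n$, and that the total loss is at most $n/4$.

The first bound gives $|f_a'(c_n)|\ge A^{-1-\theta n}$. The second gives
$$|D_n(a)|\ge A^{-2}A^{n-m-n/4}\ge A^{\varepsilon n-2}.$$
This contradicts the failure of (8). Thus $E\ge\theta n/(2C_0)$ on $\Omega$.

Lemma 5 and (11) now give $|\Omega|\le\ell^{16n}A^{-\theta n/(4C_0)}|\omega|$. Summing over intervals, branches and indices, and integrating over the other coefficients,
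$$\Pr(\mathcal B_n)\le k(k+1)A^{-\theta n/(5C_0)}.$$
For large $T$, the sum over $n>T$ is at most $A^{-1}$. ∎

## 6. Chaos at Infinite and Finite Width

Throughout this section, $\beta$ satisfies the conclusion of Lemma 6.

### 6.1 Mixtures of connectives

*Proof of Theorem 1.* Apply Lemma 5 to exact orbits starting in a unit interval $\omega\subset J$, with $s_0=1$. By (11), the initial points for which $E\ge\varepsilon n/C_0$ at time $n$ have length at most $\ell^{8(n+1)}A^{-\varepsilon n/(2C_0)}$. This is summable in $n$.

By the Borel–Cantelli lemma and Lemma 4, almost every orbit starting in $J$ has total loss at most $3\varepsilon n$ up to time $n$, for all large $n$. Its limiting exponents therefore lie between $(1-3\varepsilon)\ln A$ and $\ln B$.

It remains to bring every initial density into $J$. Put $b=\ell^6/k$. For $\tau\in[b,1-b]$, the squares of the binomial weights in (1) sum to at most $C/\ell^3$. Hoeffding's inequality on a grid shows that, outside negligible probability, $F$ maps this interval into $[\frac14,\frac34]$.

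For $\tau<b$, at least half the binomial weight lies on $i\le2\ell^6$. Outside probability $C\ell^{12}/k$, all the corresponding $\beta_i$ lie in $[2b,1-2b]$, and then $F(\tau)\in[b,1-b]$. The case $\tau>1-b$ is symmetric.

By (P1), every orbit therefore reaches $J$ within three steps. Preimages of null sets under a nonconstant polynomial are null, so the conclusion holds for almost every $\tau_0\in[0,1]$. ∎

### 6.2 Single connectives

*Proof of Theorem 2.* The rounding of Section 3.3 divides the cube into $n(k)$ cells of equal volume. All but a fraction $A^{-1+6\varepsilon}$ of the cells contain a point satisfying Lemma 6. It therefore suffices to treat the circuit with recursion $\hat F$.

Put $\sigma=\sqrt{k/L}$. The rescaled densities $X_n=\sqrt k(\tau_n-\frac12)$ lie on a lattice of spacing $h=\sqrt k/L$. Let $x_n=X_n+hV_n$, with the $V_n$ independent and uniform on $[0,1]$. While $x_n\in J$, (4) and the bounds on $L$ give

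$$|\hat f(X_n)-f(x_n)|\le\sigma,\qquad|\hat f'(X_n)-f'(x_n)|\le L^{-1/2}.\tag{13}$$

Also $|\hat f(X_0)|\le B+1$, by (P1) and (4).

By Hoeffding's inequality, outside probability $e^{-k^2}$ none of the $N$ levels has a fluctuation larger than $(k-2)\sigma$. On this event $x_1,\dots,x_N$ lie in $J$, with errors at most $k\sigma\le A^{-210}$. The sequence is thus admissible with noise level $\sigma$. We take its initial scale to be $\sigma$.

The usual bound on binomial probabilities, together with (13), bounds the conditional density of $x_{n+1}$ by
$$\frac C\sigma\,e^{-|x_{n+1}-f(x_n)|/\sigma}.$$
The same bound holds for $x_1$ about $\hat f(X_0)$. On admissible sequences, the law of the circuit is consequently at most $C^N$ times the law of the additive process
$$x_1=\hat f(X_0)+\sigma\chi_0,\qquad x_{n+1}=f(x_n)+\sigma\chi_n.$$
Here the $\chi_n$ are independent, with density proportional to $e^{-\lfloor|\chi|\rfloor}$.

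Fix an itinerary, and cut it just before each time at which $s_n=\sigma$. For each piece, condition on the past, on the integer part of the noise entering the piece, and on the later noises within it. Its first point is then uniform on an interval of length $\sigma$, and its errors $\eta_j$ are constants. The lower cutoff $\sigma$ is inactive inside the piece, so Lemma 5 applies.

Multiplying these conditional bounds, the probability that the circuit produces an admissible sequence with the given itinerary is at most $C^N\ell^{5N}A^{-E}$.

Since $N\ge\ln L$, the initial value $\lg(1/\sigma)$ of $y$ is at most $2N/\ell$. By (11), an admissible sequence with $E\ge\varepsilon N/C_0$ occurs with probability at most $A^{-cN}\le L^{-2}$.

Outside total probability $L^{-2}+e^{-k^2}\le1/L$, Lemma 4 therefore bounds the total loss by $3\varepsilon N$. Finally, (13) gives
$$|f'(x_n)|\le|\hat F'(\tau_n)|+L^{-1/2}\le2B.$$
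The average in Theorem 2 thus lies between $(1-3\varepsilon)\ln A$ and $\ln(2B)$. ∎

## 7. Discussion

We have shown that the scarcity of chaotic recursions at in-degree five does not persist at large in-degree, in the senses of Theorems 1 and 2. A typical recursion amplifies a small change in density by a factor $k^{1/4+o(1)}$ per level. Attracting fixed points already account for the exceptional fraction, up to a factor $k^{o(1)}$.

The weighting matters. Following the enumeration in [1], we counted each recursion once. If truth tables are counted instead, the central $\beta_i$ concentrate exponentially around $1/2$, and the recursion is almost constant on $[\frac14,\frac34]$. Thus the typical recursion comes from atypical truth tables.

Our estimates are asymptotic, and we have not optimized their constants. A heuristic calculation sugg ests why chaos is scarce at small $k$. The slope $F'(1/2)$ is asymptotically Gaussian with variance $\frac16\sqrt{k/\pi}$. If orbits sample such slopes fairly, the exponent should be
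$$\tfrac14\ln(k/\pi)-\tfrac12\ln12-\tfrac12\gamma_{\mathrm E}+o(1),$$
where $\gamma_{\mathrm E}$ is Euler's constant. This expression becomes positive only near $k=1400$. We have proved only its leading term.

We have not settled the case of a fixed single connective at infinite width. These connectives form a finite set, about which an estimate of volume gives no direct information, and rounding could create a very long attracting cycle. Theorem 2 shows that, for almost all of them, any such cycle leaves the exponent unchanged to leading order throughout its range of widths and depths.
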